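# The Sharp Worst-Case Price of Real-Time Responding in Large-Sample Locally Private Mean Estimation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In online private analytics, the server must publish each estimate before users see their next value. For sparse ternary streams, the ExSub mechanism meets this requirement at the optimal offline error rate. This work asks how much the requirement can cost on the worst stream domain.

We consider pure $\epsilon$-local differential privacy, i.i.d. users, and minimax summed squared error as the number of users tends to infinity. On every compact domain, the online error is at most $\rho(\epsilon)=\sinh^2(\epsilon/2)/m^2$ times the offline error, plus the non-private sampling error. Here $m$ is an explicit expectile of the standard Gaussian. Our main result is that no smaller factor works, for any $\epsilon$, even with biased and interactive protocols. The worst-case ratio therefore tends to $\pi/2$ as $\epsilon\to0$ and grows as $e^\epsilon/(8\epsilon)$ as $\epsilon\to\infty$.

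An exponential gap also appears close to ExSub's own domain. The convex hull of sparse ternary vectors has no gap at all. After a Walsh–Hadamard rotation, its gap is $\Omega(e^{\epsilon/2}/\epsilon)$ for large $\epsilon$ and suitable length and sparsity. Both lower bounds use very long real-valued streams.

## 1 INTRODUCTION

Telemetry and location services collect user data as it is generated, often under local differential privacy (LDP). Two constraints shape this setting:

(1) **one budget.** All reports of a user must be $\epsilon$-LDP together.

(2) **no lookahead.** The estimate for timestamp $t$ can depend only on data up to $t$.

An offline protocol faces only the first constraint. Wang, Li, Xin and Yang [17] showed that the second can be harmless: their streamable ExSub mechanism attains the optimal offline rate for sparse ternary vectors when $\epsilon=O(1)$. They suggest examining further domains, such as streams of bounded $\ell_2$-norm.

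We ask the extremal question. *Over all stream domains, what is the largest factor that real-time responding can cost at a given budget?* Rate-optimality results do not answer it, because their hidden constants depend on $\epsilon$. That dependence matters in the shuffle model [9], where local budgets are large.

### 1.1 Our Contributions

Let $K\subset\mathbb R^T$ be the set of possible streams. Let $R_{\rm on}(K)$ and $R_{\rm off}(K)$ be the coefficients of $1/n$ in the online and offline minimax errors as $n\to\infty$ (Section 3.1). Let $r^2(K)$ be the largest total variance of a distribution on $K$, which is the corresponding coefficient without privacy.

Throughout, $G$ is a standard Gaussian. Let $m$ be the unique solution of $m=(e^\epsilon-1)\,\mathbb E(G-m)_+$, and put
$$\kappa=\sinh(\epsilon/2),\qquad \rho(\epsilon)=\kappa^2/m^2 .$$

**Theorem 1.1.** *Fix $\epsilon>0$.*

*(a) Every compact $K$ satisfies $R_{\rm on}\le\rho(\epsilon)R_{\rm off}+r^2$.*

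*(b) For every $\rho'<\rho(\epsilon)$, there are a length $T$ and a compact convex $K\subset\mathbb R^T$ with $R_{\rm on}>\rho'R_{\rm off}+r^2$.*

*Moreover, the supremum of $R_{\rm on}/R_{\rm off}$ over all $T$ and $K$ lies between $\rho(\epsilon)$ and $\rho(\epsilon)+\min\{1,\kappa^2\}$.*

We have $m\sim\epsilon/\sqrt{2\pi}$ as $\epsilon\to0$, and $m^2\sim2\epsilon$ as $\epsilon\to\infty$. The worst-case ratio thus tends to $\pi/2$ in the first limit and is asymptotic to $e^\epsilon/(8\epsilon)$ in the second. At $\epsilon=1,2,4,8$, the factor $\rho$ is about $1.72$, $2.23$, $5.7$ and $99$.

For an integer $1\le s\le T$, let $\mathcal P_{T,s}=\{v:\|v\|_\infty\le1,\ \|v\|_1\le s\}$, the convex hull of the $s$-sparse ternary vectors. Let $H$ be the orthogonal Walsh–Hadamard matrix in Sylvester order.

**Theorem 1.2.** *(a) For every $\epsilon>0$, we have $R_{\rm on}=R_{\rm off}$ on $\mathcal P_{T,s}$ and on the Euclidean ball.*

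*(b) For every sufficiently large $\epsilon$, there are $T=\exp(\Theta(e^\epsilon))$ and $s$ such that $R_{\rm on}/R_{\rm off}=\Omega(e^{\epsilon/2}/\epsilon)$ on $H\mathcal P_{T,s}$.*

**Table 1: Ratio of the online error to the offline error.**

| domain | budget | ratio | source |
|---|---|---|---|
| sparse ternary vectors | $\epsilon=O(1)$ | $O(1)$ | [17] |
| $\mathcal P_{T,s}$, Euclidean ball | any | $1$ | Theorem 1.2(a) |
| $H\mathcal P_{T,s}$, suitable $T,s$ | large | $\Omega(e^{\epsilon/2}/\epsilon)$ | Theorem 1.2(b) |
| worst case | any | $\rho$ to $\rho+\min\{1,\kappa^2\}$ | Theorem 1.1 |

The (a) parts are short consequences of known techniques. The contributions lie in the (b) parts:

- We introduce *hidden-scale streams*, whose spectrum may be very uneven at a resolution unknown to the server. We prove that an online channel extracts essentially no more information from them than from Gaussian white noise.
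- We build such a stream from which an offline channel extracts nearly the largest amount that $\epsilon$-LDP permits.

### 1.2 Organization

Section 2 reviews related works, and Section 3 sets up the model. Section 4 proves the upper bound. Section 5 introduces hidden-scale streams, and Section 6 builds the worst-case domain. Section 7 treats sparse vectors, and Section 8 concludes. Deferred proofs are in the appendices.

## 2 RELATED WORKS

### 2.1 Online Private Protocols

Locally private protocols for streams with few changes appear in [9, 16, 17]. FutureRand [16] and ExSub [17] draw correlated randomness before the data arrives, and Algorithm 1 below follows this design. CGM [2] uses correlated Gaussian noise for slowly varying streams.

In the central model, Jain et al. [11] separate continual release from batch release, and Nikolov and Tang [15] prove lower bounds for linear queries that arrive online. Gaussian matrix mechanisms, on the other hand, can be made lower triangular at no cost [5]. We know of no earlier separation between online and offline LDP for large-sample mean estimation.

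### 2.2 Offline Locally Private Protocols

For the Euclidean ball, optimal rates are due to [4, 6]. Asi, Feldman and Talwar [1] use symmetrization to identify the best unbiased randomizer, and they introduce its Gaussian version, PrivUnitG. For general domains and small $\epsilon$, factorization norms approximately characterize the error [8, 14]. The constant $\kappa^{-2}=4e^\epsilon/(e^\epsilon-1)^2$ is familiar from frequency estimation [18].

Barnes, Chen and Özgür [3] bound the private Fisher information for large $\epsilon$ by $O(e^\epsilon)$ when the score has bounded covariance, and by $O(\epsilon)$ when it is sub-Gaussian. Our construction is a single score that reaches the first regime offline but is confined to the second online, with sharp constants in both.

## 3 BACKGROUND

The norm $\|\cdot\|$ is Euclidean for vectors and $L^2$ for functions. The symbol $\odot$ denotes the entrywise product.

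### 3.1 Online and Offline Protocols

Let $K\subset\mathbb R^T$ be compact, with at least two points. Users $i\in[n]$ hold i.i.d. streams $x_i$ from an unknown distribution $P$ on $K$ with mean $\mu$.

**Definition 3.1 (Protocols).** An *$\epsilon$-LDP protocol* produces a transcript $Z$ and an estimate $\hat\mu(Z)$. The transcript has likelihood $\prod_i q_i(z\mid x_i)$, where $q_i(z\mid x)\le e^\epsilon q_i(z\mid x')$ for all $i,z,x,x'$.

The protocol is *online* if $Z=(Z_1,\dots,Z_T)$, each prefix $Z_{\le t}$ has a likelihood of the form $\prod_iq_{i,t}(z_{\le t}\mid x_{i,\le t})$, and $\hat\mu_t$ is a function of $Z_{\le t}$. For a single user, we call the map from $x$ to $Z$ a *channel*.

The product form covers public coins and fully interactive blackboard protocols [3]. We set
$$R_{\rm off}(K)=\liminf_{n\to\infty}\ n\cdot\inf_{\text{protocols}}\ \sup_P\ \mathbb E\|\hat\mu-\mu\|^2,$$
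and define $R_{\rm on}(K)$ by restricting to online protocols. All our upper bounds average unbiased non-interactive reports, so they hold for every $n$.

### 3.2 The Two Constants

The number $m$ is the Gaussian expectile [13] of level $e^\epsilon/(1+e^\epsilon)$. The next lemma explains the roles of $\kappa$ and $m$ (see Appendix A for proof).

**Lemma 3.2.** *Let $p$ be a positive random variable with $\mathbb Ep=1$ and $\sup p\le e^\epsilon\inf p$.*

*(a) $\operatorname{Var}p\le\kappa^2$, and hence $\mathbb Ep^2\le\cosh^2(\epsilon/2)$.*

*(b) If $\sigma\ge0$ and $\mathbb E\psi(V)\le\mathbb E\psi(\sigma G)$ for all convex Lipschitz $\psi$, then $\mathbb E[pV]\le m\sigma$.*

### 3.3 Lower Bounds via Fisher Information

Let $(x,y)$ be a random pair with $x\in K$, where $y\in\mathbb R^T$ is centered and square-integrable. Feed $x$ to an $\epsilon$-LDP channel, and define
$$I_{\rm off}=\sup\sum_t\mathbb E\big(\mathbb E[y_t\mid Z]\big)^2,\qquad I_{\rm on}=\sup\sum_t\mathbb E\big(\mathbb E[y_t\mid Z_{\le t}]\big)^2 .$$
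The first supremum is over all such channels, and the second is over online ones. The following lemma adapts the van Trees method [3, 10] (see Appendix A for proof).

**Lemma 3.3.** *We have $R_{\rm off}\,I_{\rm off}\ge(\mathbb E\langle x,y\rangle)^2$ and $R_{\rm on}\,I_{\rm on}\ge(\mathbb E\langle x,y\rangle)^2$.*

## 4 THE UPPER BOUND

Let $B_2$ be the Euclidean unit ball. We use the following duality of Nikolov and Tang [14, Section 2.5], valid for every bounded $K$:
$$\Gamma^2:=\inf\{\operatorname{tr}CC^\top: K\subseteq c+CB_2\text{ for some }c\}=\sup_P\big(\operatorname{tr}\operatorname{Cov}(P)^{1/2}\big)^2. \tag{1}$$
The infimum is unchanged if $C$ must be invertible and lower triangular. To see this, replace $C$ by the Cholesky factor of $CC^\top+\delta I$ and let $\delta\to0$.

The vector $u=C^{-1}(x-c)\in B_2$ can then be computed online. Algorithm 1 applies PrivUnitG [1] to it, one coordinate at a time.

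> **Algorithm 1: Sequential PrivUnitG on $c+CB_2$.**
>
> *Data-independent phase.* Draw $S$ with density proportional to $\big(1+(e^\epsilon-1)\mathbf 1[v>m]\big)e^{-v^2/2}$. Set $\beta\leftarrow1$.
>
> *At timestamp $t$:*
> 1. Compute $u_t$ and draw $G_t\sim N(u_tS/\beta,\ 1-u_t^2/\beta)$, with the convention $0/0=0$.
> 2. Set $S\leftarrow S-u_tG_t$ and $\beta\leftarrow\beta-u_t^2$.
> 3. Report $c_t+m^{-1}\sum_{t'\le t}C_{tt'}G_{t'}$.

**Proposition 4.1.** *Algorithm 1 is online and $\epsilon$-LDP. Its report has mean $x$ and covariance $CC^\top/m^2$. Moreover,*
$$\max\{\Gamma^2/\kappa^2,\ r^2\}\le R_{\rm off}\le R_{\rm on}\le\Gamma^2/m^2+r^2 .$$

See Appendix B for proof. Theorem 1.1(a) follows at once. Equation (1) gives $r^2\le\Gamma^2$, so $r^2\le\min\{1,\kappa^2\}R_{\rm off}$. This yields the stated upper bound on the ratio.

## 5 HIDDEN-SCALE STREAMS

Let $b\ge2$ be a power of two, let $L\ge1$, and put $N=b^L$. A *word* is an element $w\in\{0,\dots,b-1\}^L$, and $w|j$ denotes its prefix of length $j$.

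Number $N$ consecutive timestamps as $t=\sum_\ell t_\ell b^{\ell-1}$, so that the digit $t_1$ changes fastest. The Walsh–Hadamard matrix of order $N$ is then
$$H[t,w]=\prod_{\ell=1}^L H_b[t_\ell,w_\ell],$$
where $H_b$ is orthogonal with entries $\pm b^{-1/2}$. We think of words as frequencies.

**Definition 5.1 (Hidden-scale stream).** A random stream $y$ is *$(b,L,A)$-hidden-scale* if it is a concatenation of segments $y_e=H(\alpha_e\odot\xi_e)\in\mathbb R^N$, and there are scales $j_e$ and a filtration $(\mathcal F_e)$ such that:

1. The pair $(j_e,\alpha_e)$ is $\mathcal F_{e-1}$-measurable.
2. The vector $\xi_e$ is $\mathcal F_e$-measurable, standard Gaussian, and independent of $\mathcal F_{e-1}$.
3. The scale $j_e$ is uniform on $[L]$.
4. Given $j_e=j$, the amplitude $\alpha_e(w)$ depends only on $w|j$. Its $b^j$ values are i.i.d., with second moment $1$ and fourth moment at most $A$.

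Conditions 3 and 4 concern each segment separately. The amplitudes may depend strongly on earlier segments, and Section 6 relies on this.

**Theorem 5.2 (Online information bound).** *Let $y$ be $(b,L,A)$-hidden-scale. Every online $\epsilon$-LDP channel with input $y$ satisfies*
$$\sum_t\mathbb E\big(\mathbb E[y_t\mid Z_{\le t}]\big)^2\le(m+\eta)^2,\qquad \eta=\cosh(\epsilon/2)\big(2L^{-1/2}+4A^{1/4}b^{-1/8}\big).$$

The proof is in Appendix C, and its idea is as follows. Offline, a user gains by pointing to a frequency of large amplitude. Online, we split the server's estimate according to how far ahead each part was determined.

- Parts determined too early are uncorrelated with the stream.
- Parts determined too late are spread over many frequencies, so the amplitudes average out.
- Only the lead time matching $j_e$ can exploit the amplitudes. Different lead times give orthogonal parts, so on average the matching one holds at most a $1/L$ share of the energy.

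## 6 THE WORST-CASE DOMAIN

Equality holds in Lemma 3.2(a) when $p-1$ takes only the values $-a_-$ and $a_+$, where
$$a_-=(1-e^{-\epsilon})/2,\qquad a_+=(e^\epsilon-1)/2,\qquad a_-a_+=\kappa^2 .$$
We construct a random function that is nearly two-valued in this way, and whose normalized coefficients in a fixed orthonormal system form a hidden-scale stream.

### 6.1 Two Values from Gaussian Steps

Let $F$ be the nondecreasing step function with values $-a_-$ and $a_+$ such that $\mathbb EF(G)=0$.

**Lemma 6.1.** *For each $k$, there are bounded positive functions $\sigma_d:\mathbb R^{d-1}\to\mathbb R$, $d\in[k]$, with the following property. Let $G_1,\dots,G_k$ be i.i.d. standard Gaussians, and put $W=\sum_d\mathbb E\sigma_d(G_{<d})^2$. Then*
$$\mathbb E\Big(\sum_d\sigma_d(G_{<d})G_d-F\Big(k^{-1/2}\sum_dG_d\Big)\Big)^2=\kappa^2-W,$$
*and $W\to\kappa^2$ as $k\to\infty$.*

See Appendix D for proof. We will run this $k$-step walk at every point of a finite probability space.

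### 6.2 Construction

**The orthonormal system.** A *node* is a prefix of a word, of length between $1$ and $L$. Let $\mathcal U$ be the set of nodes. Let $\Omega$ consist of all tuples
$$\omega=(w_1,\chi_1,\dots,w_k,\chi_k),$$
where $w_d$ is a word and $\chi_d:\mathcal U^{k-d}\to\{\pm1\}$ is a table of signs. Let $\nu$ be the uniform measure on $\Omega$, and write $\omega_{<d}$ for the first $d-1$ pairs.

An *index of step $d$* is a triple $\iota=(\omega_{<d},w_d,u_{>d})$ with $u_{>d}=(u_{d+1},\dots,u_k)\in\mathcal U^{k-d}$. Let $\Omega_\iota$ be the set of points that begin with $(\omega_{<d},w_d)$ and whose $c$-th word has prefix $u_c$ for every $c>d$. Define the function
$$\psi_\iota=\chi_d(u_{>d})\,\mathbf 1_{\Omega_\iota}\big/\sqrt{\nu(\Omega_\iota)}$$
on $\Omega$. A *segment* is a set of $N$ indices that differ only in $w_d$. We order segments by step, breaking ties arbitrarily.

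**The random function.** Draw the following independently:

- a standard Gaussian $\xi_\iota$ for every index $\iota$;
- a uniform value $J(u_1,\dots,u_{d-1})\in[L]$ for every tuple of fewer than $k$ nodes.

The map $J$ *cuts* a sequence of words into nodes by the rule $u_c=w_c|J(u_{<c})$.

Given an index $\iota$ of step $d$, cut its $d$ words. This completes $u_{>d}$ to a tuple $(u_1,\dots,u_k)$. Call $\iota$ *live* if $u_c$ has length $J(u_{<c})$ for every $c>d$. For $c<d$, put
$$G_c(\iota)=\chi_c(u_{>c})\,\xi_{(\omega_{<c},\,w_c,\,u_{>c})}.$$
Now define
$$a_\iota=\mathbf 1[\iota\text{ is live}]\ \sigma_d\big(G_1(\iota),\dots,G_{d-1}(\iota)\big),\qquad f=\sum_\iota\sqrt{\nu(\Omega_\iota)}\;a_\iota\,\xi_\iota\,\psi_\iota .$$

Finally, put $\lambda_\iota=\nu(\Omega_\iota)\,\mathbb Ea_\iota^2$ and $\alpha_\iota=a_\iota/(\mathbb Ea_\iota^2)^{1/2}$, and let
$$\mathcal Z=\{h:\Omega\to[-a_-,a_+]\ :\ \mathbb E_\nu h=0\}.$$

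**Lemma 6.2.** *(a) The $\psi_\iota$ are orthonormal and centered in $L^2(\nu)$.*

*(b) The segments $y_e=H(\alpha_e\odot\xi_e)$ form a $(b,L,A)$-hidden-scale stream, with $A$ independent of $b$.*

*(c) The weight $\lambda_\iota$ is constant on each segment, and $\sum_\iota\lambda_\iota\psi_\iota(\omega)^2=W$ for every $\omega$.*

*(d) The distance $\Delta$ from $f$ to $\mathcal Z$ in $L^2(\nu)$ satisfies $\mathbb E\Delta^2\le(2+e^\epsilon)^2(\kappa^2-W)$.*

See Appendix D for proof.

### 6.3 Proof of Theorem 1.1(b)

**The domain.** Within each segment, apply $H$ to the $N$ functions $\psi_\iota$. This gives an orthonormal system $\varphi_1,\dots,\varphi_T$. Let $\lambda_t$ be the weight of the segment containing $t$. Then
$$\langle f,\varphi_t\rangle=\sqrt{\lambda_t}\,y_t,\qquad \sum_t\lambda_t\varphi_t(\omega)^2=\sum_t\lambda_t=\mathbb E\|f\|^2=W .$$
Define $(Mh)_t=\sqrt{\lambda_t}\langle h,\varphi_t\rangle$. For a small $\delta>0$, take
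$$K=\{M(h+\delta h'):\ h\in\mathcal Z,\ \|h'\|\le1\}.$$
This set is compact and convex. Every $h\in\mathcal Z$ has $\|h\|\le\kappa$ by Lemma 3.2(a), and $\lambda_t\le W/N$. Hence $r^2\le W(\kappa+\delta)^2/N$.

**The offline error.** A user holding $M(h+\delta h')$ acts as follows.

- With probability $1-\delta$, she draws $\omega$ from $(1+h)\nu$ and reports $\big(\sqrt{\lambda_t}\varphi_t(\omega)\big)_t/(1-\delta)$.
- Otherwise, she runs Algorithm 1 on $Mh'$, with $c=0$ and $C=\operatorname{diag}(\sqrt{\lambda_t})$.

The first branch is $\epsilon$-LDP because $(1+a_+)/(1-a_-)=e^\epsilon$, and the second is by Proposition 4.1. The report is unbiased, and bounding its second moment gives
$$R_{\rm off}\le W\Big(\frac1{1-\delta}+\delta+\frac{\delta}{m^2}\Big). \tag{2}$$

**The online error.** The stream $x=Mf=(\lambda_ty_t)_t$ lies in $K$ whenever $\Delta\le\delta$. We move it into $K$ by *online clipping*: let $x'_t$ be the point nearest to $x_t$ in the interval $\{v_t:v\in K,\ v_{<t}=x'_{<t}\}$. Then $x'\in K$, and $x'=x$ if $x\in K$.

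The prefix $x'_{\le t}$ depends only on $y_{\le t}$, so an online channel for $x'$ is an online channel for $y$. Theorem 5.2 therefore gives $I_{\rm on}\le(m+\eta)^2$ for the pair $(x',y)$.

For any $h$ we have $\langle Mh,y\rangle=\langle h,f\rangle$. Thus $\langle x,y\rangle=\|f\|^2$ and $|\langle x',y\rangle|\le(\kappa+\delta)\|f\|$. When $\Delta>\delta$, both $\|f\|$ and $\kappa+\delta$ are at most $(1+\kappa/\delta)\Delta$. It follows that
$$\mathbb E\langle x',y\rangle\ge W-2(1+\kappa/\delta)^2\,\mathbb E\Delta^2 .$$

**The parameters.** First choose $k$ so that $\kappa^2-W\le\delta$ and the subtracted term above is at most $\delta$. By Lemmas 6.1 and 6.2(d), this choice does not depend on $L$ or $b$. Next choose $L$, and then $b$, so that $\eta\le\delta$ and $r^2\le\delta$. Lemma 3.3 gives
$$R_{\rm on}-r^2\ge\frac{(W-\delta)^2}{(m+\delta)^2}-\delta. \tag{3}$$
As $\delta\to0$, the bound (2) tends to $\kappa^2$ and the bound (3) tends to $\kappa^4/m^2$. Their ratio tends to $\rho(\epsilon)$. ∎

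## 7 SPARSE VECTORS IN TWO BASES

**The standard basis.** Take two ternary vectors with exactly $s$ nonzero entries and a common prefix. A signed permutation of the remaining coordinates maps one to the other. Hence every channel that commutes with signed permutations is automatically online. Symmetrization produces such channels with error arbitrarily close to the optimum. The same argument applies to the sphere, which settles the $\ell_2$-bounded case suggested in [17] for our error measure.

**The Walsh–Hadamard basis.** A rotation leaves $R_{\rm off}$ unchanged. However, a single hidden-scale segment with sparse amplitudes, suitably scaled, lies in $H\mathcal P_{T,s}$ with high probability. Theorem 5.2 then prevents online protocols from exploiting the sparsity.

Appendix E gives both proofs.

## 8 CONCLUSION AND DISCUSSION

We determined the best factor relating the online and offline errors of large-sample locally private mean estimation, for every budget. On the worst domains, offline protocols nearly reach the limit $\Gamma^2/\kappa^2$, while online protocols cannot substantially improve on Algorithm 1.

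**Discussion on the stream length.** Our lower bounds fix the domain before letting $n$ grow, and they use very long streams. The length is doubly exponential in $\epsilon$ in Theorem 1.2(b), and we have not tried to control it in Theorem 1.1(b). These results rule out any better guarantee that is uniform over domains. They do not show a large loss at practical lengths, and we have not determined the price jointly in $\epsilon$ and $T$.

## A PROOFS OF THE BACKGROUND LEMMAS

**Proof of Lemma 3.2.** Let $p_0=\inf p$. Since $p\in[p_0,e^\epsilon p_0]$ and $\mathbb Ep=1$,
$$\operatorname{Var}p\le(e^\epsilon p_0-1)(1-p_0).$$
The right side is largest at $p_0=(1+e^{-\epsilon})/2$, where it equals $\kappa^2$. This proves (a).

For (b), the function $\psi(v)=v+(e^\epsilon-1)v_+$ is convex. It satisfies $pv\le p_0\psi(v)$ and $\mathbb E\psi(G-m)=0$. Hence
$$\mathbb E[p(V-m\sigma)]\le p_0\,\mathbb E\psi(V-m\sigma)\le p_0\,\sigma\,\mathbb E\psi(G-m)=0.\qquad∎$$

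**Proof of Lemma 3.3.** We treat the online case. For the offline case, replace $Z_{\le t}$ by $Z$ throughout. Conditional expectation contracts $L^2$, so by approximation we may assume that $y$ is bounded. By clipping, we may assume that $\hat\mu$ is bounded.

Let $\pi$ be the law of $(x,y)$, and fix $\beta\in(0,1)$. Draw $\theta\in\mathbb R^T$ from a smooth compactly supported density with finite Fisher information $J_0$. Take its support small enough that $|\langle\theta,y\rangle|\le\beta$. Users draw i.i.d. pairs from $\pi_\theta=(1+\langle\theta,y\rangle)\pi$, so $\partial\mu_t/\partial\theta_t=\mathbb E_\pi[x_ty_t]$.

The derivative in $\theta_t$ of the log-likelihood of $Z_{\le t}$ is $\sum_iS_{i,t}$, where
$$S_{i,t}=\frac{\mathbb E_\pi[y_t\,q_{i,t}]}{\mathbb E_\pi[(1+\langle\theta,y\rangle)\,q_{i,t}]}=\mathbb E_\theta\Big[\frac{y_{i,t}}{1+\langle\theta,y_i\rangle}\ \Big|\ Z_{\le t}\Big].$$
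The variables inside the last expectation are centered and independent across users. By the product form, they are also conditionally independent given $Z_{\le t}$. Hence $\mathbb E_\theta[S_{i,t}S_{i',t}]=0$ for $i\ne i'$.

Drawing the other users from $\pi_\theta$ defines an online $\epsilon$-LDP channel for user $i$. If her own pair has law $\pi$, the posterior mean of $y_t$ is $\mathbb E_\pi[y_tq_{i,t}]/\mathbb E_\pi[q_{i,t}]$. The value $|S_{i,t}|$ is at most $(1-\beta)^{-1}$ times the absolute value of this mean. Changing her law to $\pi_\theta$ multiplies the density of the transcript by at most $1+\beta$. Therefore
$$\sum_t\mathbb E_\theta S_{i,t}^2\le\frac{1+\beta}{(1-\beta)^2}\,I_{\rm on}.$$

Let $\ell_t$ be $\sum_iS_{i,t}$ plus the derivative in $\theta_t$ of the log-prior. These two terms are orthogonal. Integration by parts gives $\mathbb E[(\hat\mu_t-\mu_t)\ell_t]=\mathbb E_\pi[x_ty_t]$. Summing over $t$ and applying Cauchy–Schwarz,
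$$(\mathbb E_\pi\langle x,y\rangle)^2\le\mathbb E\|\hat\mu-\mu\|^2\Big(J_0+n\frac{1+\beta}{(1-\beta)^2}I_{\rm on}\Big).$$
Let $n\to\infty$ and then $\beta\to0$. ∎

## B PROOF OF THE UPPER BOUND

**The algorithm.** Let $p(v)=p_0\big(1+(e^\epsilon-1)\mathbf 1[v>m]\big)$, normalized so that $\mathbb Ep(G)=1$. Put $u_{T+1}=(1-\|u\|^2)^{1/2}$.

For i.i.d. standard Gaussians $G_1,\dots,G_{T+1}$, step 1 samples the conditional law of $G_t$ given $G_{<t}$ and the initial sum $S=\sum_{t\le T+1}u_tG_t$. The algorithm therefore generates the first $T$ coordinates of a vector with density $p(S)$ relative to the standard Gaussian. Their marginal relative density lies in $[p_0,e^\epsilon p_0]$ for every input, which proves privacy. The algorithm is online by construction.

With $\psi$ as in Appendix A, we have $(v-m)p(v)=p_0\psi(v-m)$, so $\mathbb ES=m$. Let $\phi$ be the Gaussian density. Direct integration gives
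$$\mathbb ES=p_0(e^\epsilon-1)\phi(m),\qquad \mathbb ES^2=1+p_0(e^\epsilon-1)\,m\,\phi(m)=1+m^2 .$$
Thus $\operatorname{Var}S=1$. The component orthogonal to $(u,u_{T+1})$ is standard Gaussian and independent of $S$. So $(G_1,\dots,G_T)$ has mean $mu$ and identity covariance, which gives the stated moments. Averaging the reports yields $R_{\rm on}\le\Gamma^2/m^2+r^2$.

**The offline bounds.** Let $x\sim P$ and $y=\operatorname{Cov}(P)^{-1/2}(x-\mu)$, using the pseudoinverse. Then $\mathbb E\langle x,y\rangle=\operatorname{tr}\operatorname{Cov}(P)^{1/2}$ and $\operatorname{Cov}(y)\preceq I$.

For a fixed output $z$, let $p=q(z\mid x)/\mathbb Eq(z\mid x)$. By Cauchy–Schwarz in each direction and Lemma 3.2(a), the vector $\mathbb E[y\mid Z=z]=\mathbb E[(p-1)y]$ has norm at most $\kappa$. So $I_{\rm off}\le\kappa^2$, and Lemma 3.3 with (1) gives $R_{\rm off}\ge\Gamma^2/\kappa^2$.

Taking $y=x-\mu$ instead, and using $I_{\rm off}\le\mathbb E\|y\|^2$, gives $R_{\rm off}\ge r^2$. ∎

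## C PROOF OF THE ONLINE INFORMATION BOUND

Put $g_t=\mathbb E[y_t\mid Z_{\le t}]$ and $I=\mathbb E\|g\|^2=\mathbb E\langle y,g\rangle$. It suffices to show that $\mathbb E\langle y,g\rangle\le(m+\eta)\sqrt I$.

Let $\mathbb E_0$ denote expectation when $Z$ keeps its marginal law but is independent of all the randomness generating $y$. The true joint law has a density $p$ relative to this product law. For each fixed $z$, the density $p$ satisfies the hypotheses of Lemma 3.2.

**Step 1: blocks.** A *level-$j$ block* $B$ of segment $e$ consists of the $b^j$ consecutive timestamps that share the digits $t_{>j}$. Write $H_j=H_b^{\otimes j}$, and write $\hat v=H_j^\top v$ for $v\in\mathbb R^B$. For prefixes $u$ of length $j$, define
$$\zeta_B(u)=\sum_{w:\,w|j=u}\ \xi_e(w)\prod_{\ell>j}H_b[t_\ell,w_\ell].$$
For fixed $j$, the vectors $\zeta_B$ together are an orthogonal transform of $\xi_e$. They are therefore independent standard Gaussian vectors, independent of $\mathcal F_{e-1}$.

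On the event $j_e=j$, we view $\alpha_e$ as a function of $u$. Then $y_B=H_j(\alpha_e\odot\zeta_B)$, and so
$$\langle y_B,g_B\rangle=\langle\alpha_e\odot\zeta_B,\ \hat g_B\rangle. \tag{4}$$

**Step 2: lead times.** Let $B$ have level $j\ge1$, with sub-blocks $B_0,\dots,B_{b-1}$ of level $j-1$. Write $Z_{<B}$ for the outputs before $B$. For $t\in B_i$, split $g_t=P_t+D_t+Q_t$, where
$$P_t=\mathbb E[g_t\mid Z_{<B}],\qquad D_t=\mathbb E[g_t\mid Z_{<B_i}]-P_t,\qquad Q_t=g_t-\mathbb E[g_t\mid Z_{<B_i}].$$
These three terms are orthogonal in $L^2$.

For fixed $t$, the terms $D_t=D_t^{(j)}$ at different levels are increments of one martingale over disjoint time intervals. Hence
$$\frac1L\sum_{j=1}^L\mathbb E\|D^{(j)}_e\|^2\le\frac1L\,\mathbb E\|g_e\|^2. \tag{5}$$

Next we show that $\hat Q_B$ is spread over many frequencies. By Hölder's inequality, the second derivative of $\|\cdot\|_4^2$ in a direction $h$ is at most $6\|h\|_4^2$. So martingale differences $X_i$ satisfy
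$$\mathbb E\Big\|\sum_iX_i\Big\|_4^2\le3\sum_i\mathbb E\|X_i\|_4^2,$$
which is Nemirovski's inequality [7].

We have $\hat Q_B=\sum_iX_i$ with $X_i(u)=H_b[i,u_j]\,(H_{j-1}^\top Q_{B_i})(u_{<j})$, where $Q_{B_i}$ is the restriction of $Q$ to $B_i$. These are martingale differences, because $g_t$ depends only on $Z_{\le t}$. Since $|H_b[i,u_j]|=b^{-1/2}$, we also have $\|X_i\|_4^2\le b^{-1/2}\|Q_{B_i}\|^2$. Therefore
$$\mathbb E\|\hat Q_B\|_4^2\le3b^{-1/2}\,\mathbb E\|Q_B\|^2. \tag{6}$$

**Step 3: heavy frequencies.** Let $S_B=\{u:\hat P_B(u)^2>b^{-1/2}\|P_B\|^2\}$. This set is determined by $Z_{<B}$ and has at most $b^{1/2}$ elements. Write
$$\hat g_B=\hat P_B\mathbf 1_{S_B}+\beta_B+\gamma_B,$$
where
$$\beta_B=\hat D_B+\hat Q_B\mathbf 1_{S_B},\qquad\gamma_B=(\hat P_B+\hat Q_B)\mathbf 1_{S_B^c}.$$

We have $\|\hat Q_B\mathbf 1_{S_B}\|^2\le b^{1/4}\|\hat Q_B\|_4^2$ and $\|\hat P_B\mathbf 1_{S_B^c}\|_4^2\le b^{-1/4}\|P_B\|^2$. Combining these with (6), the triangle inequality and Cauchy–Schwarz gives
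$$\mathbb E\|\hat Q_B\mathbf 1_{S_B}\|^2\le3b^{-1/4}\,\mathbb E\|g_B\|^2,\qquad \mathbb E\|\gamma_B\|_4^2\le4b^{-1/4}\,\mathbb E\|g_B\|^2. \tag{7}$$

Substitute the three parts of $\hat g_B$ into (4), and sum over the level-$j_e$ blocks of every segment $e$. This writes
$$\langle y,g\rangle=V_P+V_\beta+V_\gamma .$$

**Step 4: the predictable part.** Fix a level-$j$ block $B$ of segment $e$. The vector $\hat P_B\mathbf 1_{S_B}$ is a function of $Z_{<B}$. Because the channel is online, its conditional mean given all input randomness is a function of $y_{<B}$.

On the event $j_e=j$, both $y_{<B}$ and $\alpha_e$ are determined by $\mathcal F_{e-1}$ and the vectors $\zeta_{B'}$ of earlier level-$j$ blocks. The vector $\zeta_B$ is centered and independent of these. Hence $\mathbb EV_P=0$.

**Step 5: the small part.** Under $\mathbb E_0$, the summands of $V_\beta$ are orthogonal. The vectors $\beta_B$ used in segment $e$ depend only on $Z$ and $j_e$, and $\mathbb E[\alpha_e(u)^2\mid j_e]=1$. So $\mathbb E_0V_\beta^2=\mathbb E_0\sum_B\|\beta_B\|^2$. Each $j_e$ is uniform and independent of $Z$ under $\mathbb E_0$, so (5) and (7) give
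$$(\mathbb E_0V_\beta^2)^{1/2}\le\big(L^{-1/2}+\sqrt3\,b^{-1/8}\big)\sqrt I. \tag{8}$$

**Step 6: the main part.** Work under $\mathbb E_0$ and fix $Z=z$. Given $\mathcal F_{e-1}$, the contribution of segment $e$ to $V_\gamma$ is a centered Gaussian with variance
$$v_e^2=\sum_{B}\|\alpha_e\odot\gamma_B\|^2 .$$
Rescale each contribution to have conditional standard deviation $\min\{v_e,\|g_e\|\}$, and call the resulting sum $V'$.

The numbers $\|g_e\|$ are constants given $z$. For convex $\psi$, the quantity $\mathbb E\psi(a+\sigma G)$ is nondecreasing in $\sigma\ge0$ and convex in $a$. We may thus replace the increments of $V'$, from last to first, by independent Gaussians of variance $\|g_e\|^2$ without decreasing $\mathbb E\psi$. Lemma 3.2(b) now applies with $\sigma=\|g\|$. Averaging over $z$ gives
$$\mathbb E_0[pV']\le m\,\mathbb E\|g\|\le m\sqrt I. \tag{9}$$

It remains to bound $\mathbb E_0(V_\gamma-V')^2=\sum_e\mathbb E_0(v_e-\|g_e\|)_+^2$. Let $\gamma_e$ be the concatenation of the vectors $\gamma_B$ used in segment $e$. Then $\|\gamma_e\|\le\|g_e-D_e^{(j_e)}\|$, so
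$$(v_e-\|g_e\|)_+\le\big|v_e-\|\gamma_e\|\big|+\|D_e^{(j_e)}\| .$$
Moreover,
$$(v_e-\|\gamma_e\|)^2\le\big|v_e^2-\|\gamma_e\|^2\big|\le\sum_B\Big|\sum_u(\alpha_e(u)^2-1)\,\gamma_B(u)^2\Big| .$$
Given $z$ and $j_e$, the inner sum has independent centered terms and variance at most $A\|\gamma_B\|_4^4$. Its expected absolute value is therefore at most $\sqrt A\,\|\gamma_B\|_4^2$. Using (5) and (7),
$$\big(\mathbb E_0(V_\gamma-V')^2\big)^{1/2}\le\big(2A^{1/4}b^{-1/8}+L^{-1/2}\big)\sqrt I. \tag{10}$$

**Step 7: conclusion.** By Step 4,
$$\mathbb E\langle y,g\rangle=\mathbb E_0[pV']+\mathbb E_0[p(V_\gamma-V')]+\mathbb E_0[pV_\beta].$$
Bound the first term by (9). Bound the other two by Cauchy–Schwarz, using $\mathbb E_0p^2\le\cosh^2(\epsilon/2)$ together with (8) and (10). Since $A\ge1$ and $2+\sqrt3<4$, the total is at most $(m+\eta)\sqrt I$. ∎

## D PROOFS FOR THE WORST-CASE DOMAIN

**Proof of Lemma 6.1.** Let $X$ be a standard Brownian motion, and let $U(\tau,v)=\mathbb EF(v+\sqrt{1-\tau}\,G)$. Itô's formula gives
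$$F(X_1)=\int_0^1Y_\tau\,dX_\tau,\qquad Y_\tau=\partial_vU(\tau,X_\tau).$$
For each $\tau<1$, the function $\partial_vU(\tau,\cdot)$ is a positive multiple of a Gaussian density, so it is positive and bounded. The process $Y$ is a martingale on $[0,1)$. The function $\tau\mapsto\mathbb EY_\tau^2$ is continuous and nondecreasing, with integral $\mathbb EF(G)^2=\kappa^2$.

Put $G_d=\sqrt k\,(X_{d/k}-X_{(d-1)/k})$ and $\sigma_d(G_{<d})=k^{-1/2}Y_{(d-1)/k}$. Then $W$ is the left Riemann sum of $\mathbb EY_\tau^2$, which tends to $\kappa^2$ by dominated convergence. For $\tau'\le\tau$ we have $\mathbb E(Y_\tau-Y_{\tau'})^2=\mathbb EY_\tau^2-\mathbb EY_{\tau'}^2$. The Itô isometry then shows that the mean squared error equals $\kappa^2-W$. ∎

**Proof of Lemma 6.2.** (a) Each $\psi_\iota$ has norm one, and averaging over $\chi_d$ shows that it is centered. For orthogonality, consider two distinct indices.

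- If their steps are $c<d$, average over $\chi_d$.
- If both have step $d$ but their tuples $u_{>d}$ differ, average over $\chi_d$ again.
- Otherwise their supports are disjoint.

(b) Let $\mathcal F_e$ be generated by $J$ and the Gaussians of the segments up to $e$. Amplitudes depend only on $J$ and on Gaussians of earlier steps. The scale $j_e$, defined next, depends only on $J$. So conditions 1 and 2 of Definition 5.1 hold.

Fix a segment $e$ of step $d$, and condition on the values of $J$ on all tuples of length less than $d$. This fixes $u_{<d}$ and the scale $j_e:=J(u_{<d})$. The scale is uniform on $[L]$, because $u_{<d}$ depends only on values of $J$ on shorter tuples.

Within the segment, $a_\iota$ depends on $w_d$ only through $u_d=w_d|j_e$. It is a function of:

- $k-d$ values of $J$, on tuples whose $d$-th entry is $u_d$;
- $d-1$ Gaussians, whose indices have $u_d$ as their $d$-th node.

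Different nodes $u_d$ therefore use disjoint sets of independent variables. So the $b^{j_e}$ amplitudes are i.i.d. Each is distributed as $\sigma_d(G_{<d})$ times an independent Bernoulli variable of mean $L^{d-k}$.

This law depends neither on the conditioning nor on $b$, and it is bounded. Conditions 3 and 4 follow, with $A$ depending only on $\epsilon$, $k$ and $L$.

(c) By (b), $\lambda_\iota=\nu(\Omega_\iota)L^{d-k}\,\mathbb E\sigma_d^2$, which does not depend on $w_d$. Each $\omega$ lies in $\Omega_\iota$ for exactly $L^{k-d}$ indices of step $d$, one for each choice of the lengths of $u_{>d}$. Hence step $d$ contributes $\mathbb E\sigma_d^2$ to the sum, and the total is $W$.

(d) Fix $\omega$, and cut its words into nodes $u_1,\dots,u_k$. At step $d$, the only live index with $\omega\in\Omega_\iota$ is $\iota_d=(\omega_{<d},w_d,u_{>d})$. Put $G_d=\chi_d(u_{>d})\xi_{\iota_d}$. These are i.i.d. standard Gaussians given $J$, and $G_c(\iota_d)=G_c$ for $c<d$. Hence
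$$f(\omega)=\sum_d\sigma_d(G_{<d})G_d .$$
Let $h_0(\omega)=F(k^{-1/2}\sum_dG_d)$. Lemma 6.1 gives $\mathbb E\|f-h_0\|^2=\kappa^2-W$.

Since $\mathbb E_\nu f=0$, we have $|\mathbb E_\nu h_0|\le\|f-h_0\|$. We can center $h_0$ by taking a convex combination with one of the constants $-a_-$ or $a_+$, giving the constant a weight of at most $\|f-h_0\|/a_-$. The result lies in $\mathcal Z$. Because $(a_-+a_+)/a_-=1+e^\epsilon$, it is within $(1+e^\epsilon)\|f-h_0\|$ of $h_0$. Thus $\Delta\le(2+e^\epsilon)\|f-h_0\|$. ∎

## E PROOFS FOR SPARSE VECTORS

**Proof of Theorem 1.2(a).** Let $(K_0,\mathcal G)$ be one of the following:

- the ternary vectors with exactly $s$ nonzero entries, with the group of signed permutations;
- the unit sphere, with the orthogonal group.

Let $X$ be uniform on $K_0$, and let $c=\|X\|^2$, a constant. Lemma 3.3 with $x=y=X$ gives $R_{\rm off}(K_0)\ge c^2/I_{\rm off}$.

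*Symmetrization.* Take any $\epsilon$-LDP channel with $g(z)=\mathbb E[X\mid Z=z]$ and $I=\mathbb E\|g(Z)\|^2>0$. As in [1], on input $x$ draw a uniform $U\in\mathcal G$, apply the channel to $Ux$, and report $Y(x)=U^\top g(Z)$. This report is $\epsilon$-LDP, and $Y(Vx)$ has the law of $VY(x)$ for every $V\in\mathcal G$.

The stabilizer of $x$ fixes only multiples of $x$, so $\mathbb EY(x)$ is such a multiple. Also $\mathbb E\langle x,Y\rangle=\mathbb E\|Y\|^2=I$. Hence $cY/I$ is unbiased, with second moment $c^2/I$.

*The report is online.* If $x,x'\in K_0$ agree up to time $t$, then $x'=Vx$ for some $V\in\mathcal G$ acting only on later coordinates. So the law of $Y_{\le t}$ depends only on $x_{\le t}$. The user can sample each $Y_t$ from its conditional law given $Y_{<t}$.

*Rounding.* It remains to round each point of the convex hull to $K_0$, online and without bias. For the ball, replace the last coordinate by a random value $\pm(1-\|x_{<T}\|^2)^{1/2}$ with the same mean.

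For $\mathcal P_{T,s}$, use systematic sampling [12]. Draw $\theta$ uniformly from $[0,1)$. Output $\operatorname{sign}(x_t)$ if the interval $\big[\|x_{<t}\|_1,\|x_{\le t}\|_1\big)$ meets $\theta+\mathbb Z$, and output $0$ otherwise. This is unbiased and gives at most $s$ nonzero entries. Once the number of remaining timestamps equals the number of nonzero entries still missing, replace every further zero by a fair sign.

Letting $I\to I_{\rm off}$, we obtain
$$R_{\rm on}(\operatorname{conv}K_0)\le c^2/I_{\rm off}\le R_{\rm off}(K_0)\le R_{\rm off}(\operatorname{conv}K_0).$$
The reverse inequality holds by definition. ∎

**Proof of Theorem 1.2(b).** Let $L=\lceil e^\epsilon/\epsilon\rceil$, and let $b$ be the least power of two that is at least $e^{8\epsilon}$. Put
$$T=b^L,\qquad \tau=2\sqrt{\ln T}=\Theta(e^{\epsilon/2}),\qquad q=4\tau e^{-\epsilon},\qquad s=\lceil qT/\tau\rceil .$$
All asymptotics below are as $\epsilon\to\infty$. In particular, $q<1$ for large $\epsilon$.

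*Offline.* On input $Hv$, choose $(i,\sigma)\in[T]\times\{\pm1\}$ with probability
$$\frac{(\sigma v_i)_+}{2s}+\frac{1-\|v\|_1/(2s)}{2T},$$
and report $2s\sigma$ times the $i$-th column of $H$. The report is unbiased. The probabilities lie between $\frac1{4T}$ and $\frac1{2s}+\frac1{2T}$, so their ratio is at most $2T/s+2\le e^\epsilon$. Hence
$$R_{\rm off}\le4s^2=O(q^2T^2/\tau^2).$$

*Online.* Let $y=H(\alpha\odot\xi)$ be a single hidden-scale segment in which each amplitude equals $q^{-1/2}$ with probability $q$, and $0$ otherwise. Then $A=1/q$, and Theorem 5.2 applies with $m+\eta=O(\sqrt\epsilon)$.

Let $v=\sqrt q\,(\alpha\odot\xi)/\tau$ and $x=Hv=\sqrt q\,y/\tau$. A union bound gives $\mathbb P(\|v\|_\infty>1)\le2/T$. Given the scale, $\tau\|v\|_1$ has mean $\sqrt{2/\pi}\,qT\le0.8\,qT$ and variance at most $qT^2/b$. Chebyshev's inequality gives $\mathbb P(\|v\|_1>s)\le25/(bq)$. So $x\notin H\mathcal P_{T,s}$ with probability $\delta=O(e^{-7\epsilon})$.

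Let $x'$ be the online clipping of $x$ into $H\mathcal P_{T,s}$, as in Section 6.3. We have $\|x'\|^2\le s$, $\mathbb E\|y\|^2=T$ and $\mathbb E\|y\|^4\le3T^2/q$. Cauchy–Schwarz gives
$$\mathbb E\langle x',y\rangle\ge\frac{\sqrt q\,T}{\tau}\Big(1-\sqrt{3\delta/q}\Big)-\sqrt{sT\delta}=(1-o(1))\frac{\sqrt q\,T}{\tau}.$$
By Lemma 3.3, $R_{\rm on}=\Omega\big(qT^2/(\tau^2\epsilon)\big)$. Therefore
$$R_{\rm on}/R_{\rm off}=\Omega\big(1/(q\epsilon)\big)=\Omega(e^{\epsilon/2}/\epsilon).\qquad∎$$
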